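# Beyond the Directed Information Bound on the Average Data Rate in Output Feedback Control over Digital Channels with Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear time-invariant (LTI) plant with Gaussian disturbances, one sensor output and one control input is controlled by prefix-free binary words that arrive with a constant delay. The known lower bound on the average data rate needed for a given quadratic performance is a minimal directed information rate. We prove that this bound is never tight when it is positive, and we add an explicit term to it. A second non-asymptotic bound accounts for the shape of quantization cells and for integer word lengths. Under a minimum-phase condition, and in the absence of zeros on the unit circle, the second bound is asymptotically exact as the performance approaches its best value. For such plants, the excess of the minimal rate over the directed information bound has no limit: it oscillates along an explicit curve between 0.254 and 0.313 bits per sample. A second-order unstable plant illustrates the results.

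## I. INTRODUCTION

In a networked control system (NCS), measurements reach the actuator late and with finite precision. The data rate needed merely to stabilize a linear plant is known exactly [1]. For the rate needed to guarantee a given performance, one generally has only bounds.

The information-theoretic approach bounds this rate from below by a directed information rate. For single-input single-output (SISO) loops, Silva et al. [2] reduced the minimization of directed information to that of the signal-to-noise ratio (SNR) in an LTI loop with an additive white Gaussian noise (AWGN) channel. Barforooshan, Østergaard and Derpich [3] included a channel delay $h$. They proved

$$\mathcal R(D)\ge\tfrac12\log(1+\varphi'(D)),\tag{1}$$

where $\mathcal R(D)$ and $\varphi'(D)$ are the least rate and the least SNR compatible with output variance $D$. Their simulations came within about 0.3 bits of (1), and [4] gives an upper bound about 1.254 bits above it. Directed information also provides the converse for multivariable plants [5], [6], for shared randomness [7] and for nonlinear plants [8]. It is known not to be attainable in general [8], but these works do not bound the loss from below.

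More is known in open loop. Optimal causal codes for memoryless sources time-share scalar quantizers [9]. At high resolution, the entropy of such quantizers exceeds the rate-distortion function by $\frac12\log(\pi e/6)\approx0.2546$ bits [10], [11]. The closest result to ours is by Linder and Zamir [12], who extended this limit to causal codes for stationary sources. Their result is asymptotic, does not cover unstable dynamics, and lets the bit stream be noncausal, so integer word lengths cost nothing. In control, the same constant appears in upper bounds [2], [6].

In this paper, we improve (1) for Gaussian SISO loops with arbitrary causal prefix-free coding and arbitrary shared randomness. Let $D_{\inf}(h)$ be the best performance under delay $h$, and let $\alpha=(D-D_{\inf}(h))/(D_{\inf}(h+1)-D_{\inf}(h))$.

1. Whenever $\varphi'(D)>0$, an explicit positive term can be added to (1) (Theorem 4.1).
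2. Whenever $\alpha<1$, we have $\mathcal R(D)\ge\frac12\log\frac{\pi e}{6\alpha}+\Psi(\alpha)-2\sqrt\alpha$, where $\Psi$ is explicit, positive and periodic in $\log\alpha$ (Theorem 4.2).
3. If a certain filter determined by the plant and the delay is minimum phase, and the plant has no relevant zeros on the unit circle, this bound is attained up to $O(\sqrt\alpha)$ (Theorem 4.3).

Several ideas are borrowed. The first proof uses the subadditivity of Gaussian rotation sensitivity, due to Kindler and O'Donnell [13]. The second uses an analogue, for arbitrary Gaussian cells, of an inequality of Fradelizi for log-concave densities [14]. The third combines companding [15] with noise feedback, as used in [16]. Oscillations caused by integer lengths are familiar from lossless coding [17].

Section II fixes the notation and Section III states the problem. Section IV contains the results, Section V an example, and Section VI the conclusions.

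## II. NOTATION AND PRELIMINARIES

Rates are in bits, $\log$ has base 2, and $\ln$ is the natural logarithm. The standard normal density is $\gamma$, the fractional part of $t$ is $\{t\}$, and $y^k=(y(0),\dots,y(k))$. We write $\mathrm{mmse}(X|Y)=\mathbb E(X-\mathbb E[X|Y])^2$. The mean of $f$ over the unit circle is $\oint f$, and $\|\cdot\|$ is the $L_2$ norm.

The letter $z$ denotes both the performance output and the argument of transfer functions. The causal square-summable filters form $\mathcal H_2$, the stable proper real rational ones form $\mathcal{RH}_\infty$, and $\mathcal U_\infty$ is the set of units of $\mathcal{RH}_\infty$. A scalar $O\in\mathcal{RH}_\infty$ is outer if it has no zeros in $1<|z|\le\infty$.

We use the Youla parametrization [18], basic information inequalities [19], and three classical facts.

- If $O$ is outer, then $O\cdot\mathcal{RH}_\infty$ is dense in $\mathcal H_2$ and $\oint\log|O|^2=\log|O(\infty)|^2$.
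- A stationary process with spectral density $S$ has one-step linear prediction error variance $2^{\oint\log S}$ (Szegő–Kolmogorov).
- For probability densities $f$ and $g$, $\|\sqrt f-\sqrt g\|^2$ is at most their relative entropy in nats.

## III. PROBLEM STATEMENT AND SETUP

The plant has a scalar control input $u$ and a scalar sensor output $y$:

$$z=G_{11}w+G_{12}u,\qquad y=G_{21}w+G_{22}u.\tag{2}$$

**Assumption 3.1.** The plant has a finite-dimensional realization that is stabilizable from $u$ and detectable from $y$. The function $G_{22}$ is strictly proper, and neither $G_{12}$ nor $G_{21}$ is identically zero. The disturbance $w$ is i.i.d. $\mathcal N(0,I)$. The initial state $x(0)$ is Gaussian, has nonsingular covariance and is independent of $w$.

The encoder emits binary words $y_q(k)$, which arrive $h$ samples later:

$$y_q(k)=E_k(y^k,W),\qquad u(k)=D_k(y_q^{k-h},W).\tag{3}$$

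The maps $E_k$ and $D_k$ are measurable and otherwise arbitrary, and $W$ collects all side information.

**Assumption 3.2.** $W$ is independent of $(x(0),w)$. Given $(y_q^{k-1},W)$, the possible values of $y_q(k)$ form a prefix-free set. Moreover, $\sup_k\mathbb E[u(k)^2+y(k)^2]<\infty$.

With $R(k)$ the expected length of $y_q(k)$, define

$$\mathcal R=\limsup_{n}\frac1n\sum_{k<n}R(k),\quad \sigma_z^2=\limsup_n\frac1n\sum_{k<n}\operatorname{tr}\operatorname{Cov}z(k),\quad \mathcal R(D)=\inf_{\sigma_z^2\le D}\mathcal R.\tag{4}$$

**Remark 3.1.** In [3], the codebook is fixed, the decoder is invertible, and the loop is strongly asymptotically wide-sense stationary (SAWSS). Our lower bounds need none of these restrictions, and our coding scheme obeys all of them (Appendix D). The theorems therefore hold for either definition of $\mathcal R(D)$.

The auxiliary loop of [3] replaces (3) by

$$u=z^{-h}Jr,\qquad r=t+\eta,\qquad t=B_rz^{-1}r+B_yy,\tag{5}$$

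where $J,B_r,B_y$ are proper LTI filters and $\eta$ is independent white Gaussian noise. The quantity $\varphi'(D)$ is the infimum of $\sigma_t^2/\sigma_\eta^2$ over internally stable, well-posed loops (5) with $\sigma_z^2\le D$.

Let $D_{\inf}(h)$ be the infimum of $\sigma_z^2$ over stabilizing LTI controllers with delay $h$. Throughout, $D>D_{\inf}(h)$ and

$$\delta=D-D_{\inf}(h),\qquad\alpha_m=\frac{\delta}{D_{\inf}(h+m)-D_{\inf}(h)}\in(0,\infty],\quad m\ge1.\tag{6}$$

Thus $\alpha_m<1$ means that $D$ would be out of reach with $m$ further samples of delay.

We next rewrite the loop as a source coding problem. Put $v(k)=u(k+h)$. Choose $M,N,U,V\in\mathcal{RH}_\infty$ with $z^{-h}G_{22}=N/M$, $M(\infty)=1$ and $UM-VN=1$. With zero initial conditions, define $p=Uv-Vy$ and $d=My-Nv$. Then

$$v=Mp+Vd,\qquad y=Np+Ud,\qquad d\simeq T_3w,\qquad z\simeq T_1w+T_2p.\tag{7}$$

Here $\simeq$ omits an initial-condition response that decays exponentially in mean square. The functions

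$$T_1=G_{11}+z^{-h}G_{12}VMG_{21},\qquad T_2=z^{-h}G_{12}M,\qquad T_3=MG_{21}$$

are stable [18].

Take inner-outer factorizations $T_2=T_{2i}T_{2o}$ and $T_3=T_{3o}T_{3i}$, with scalar outer factors that are positive at $\infty$. Extend $w$ to negative times. Then $\xi=T_{3i}w$ is scalar white noise of unit variance. Let $\Lambda$ be the projection of $T_{2i}^*T_1T_{3i}^*$ on $\mathcal H_2$, and put

$$b=M\Lambda-T_{2o}VT_{3o},\qquad F=\frac bM=\sum_{j\ge0}F_jz^{-j}.\tag{8}$$

We call $F$ the *source filter*. It may be unstable. Since $VN=-1$ at the zeros of $M$, the function $b$ does not vanish at any zero of $M$ in $|z|>1$.

For $\Theta\in\mathcal H_2$, expanding the square gives

$$\|T_1+T_{2i}\Theta T_{3i}\|^2=\|T_1\|^2-\|\Lambda\|^2+\|\Lambda+\Theta\|^2.\tag{9}$$

The stabilizing LTI controllers are $p=Qd$ with $Q\in\mathcal{RH}_\infty$. They give $\Theta=T_{2o}QT_{3o}$, so $D_{\inf}(h)=\|T_1\|^2-\|\Lambda\|^2$ by density.

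Such a controller has $m$ further delays if and only if $V+MQ=O(z^{-m})$. Since $M(\Lambda+\Theta)-b=T_{2o}T_{3o}(V+MQ)$, this says that $\Lambda+\Theta$ and $F$ share their first $m$ coefficients. By density, the remaining part of $\Lambda+\Theta$ can be made arbitrarily small. Hence

$$D_{\inf}(h+m)-D_{\inf}(h)=\sum_{j<m}F_j^2.\tag{10}$$

Finally, consider a wide-sense stationary solution of (7) in which $p=P\xi+\nu_0$, with $P\in\mathcal H_2$ and $\nu_0$ uncorrelated with $w$. Put $\varepsilon=\Lambda\xi+T_{2o}p$. From (7)–(9),

$$\sigma_z^2=D_{\inf}(h)+\mathbb E\varepsilon^2,\qquad M\varepsilon=b\xi+T_{2o}v.\tag{11}$$

Let $\mathcal P$ be the closed span of $\xi(j)$ and $p(j)$ for $j<0$. Solving the second identity forward from time 0 gives

$$\varepsilon(m-1)-\sum_{j<m}F_j\,\xi(m-1-j)\ \in\ \overline{\mathcal P+\operatorname{span}(v(j):j<m)}.\tag{12}$$

## IV. MAIN RESULTS

Assumptions 3.1 and 3.2 are in force throughout. We first reduce the NCS to a problem about one Gaussian vector, and then exploit the fact that binary words partition its range. The reduction needs two properties of $\varphi'$.

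**Lemma 4.1.** (a) Let $T\in\mathcal H_2$ and let $S$ be a spectral density with $\|T\|^2+\oint S\le\delta$. Then, with $0/0=0$,

$$\log(1+\varphi'(D))\le\oint\log\Big(|M|^2+\frac{|b-MT|^2}{S}\Big).\tag{13}$$

(b) For every $m$, $(1+\varphi'(D))^{-m}\le\alpha_m$.

*Proof.* (a) Assume the right side is finite. For $a\in(0,1)$, replace $(T,S)$ by $(aT,\ aS+(1-a)\delta/2)$. The constraint becomes strict and $S$ becomes bounded away from zero. By convexity of $|x|^2/S$, the argument of the logarithm grows by at most $2(1-a)|b|^2/\delta$. By monotone convergence, it suffices to prove (13) for such pairs, with an arbitrary constant $\tau>0$ added inside the logarithm.

The integrand is now Lipschitz in $(T,S)$. By density and Fejér approximation, we may assume that $T=\Lambda+T_{2o}QT_{3o}$ with $Q\in\mathcal{RH}_\infty$, and that $S$ is a positive trigonometric polynomial. For $\tau'>0$, choose $\Omega,J\in\mathcal U_\infty$, positive at $\infty$, with

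$$|\Omega|^2=\frac{S}{|T_{2o}|^2+\tau'},\qquad|J|^2=(\tau+|M|^2)|\Omega|^2+|(V+MQ)T_{3o}|^2.$$

Set $\sigma_\eta=\Omega(\infty)/J(\infty)$, $v=Jr$, $r=t+\eta$ and

$$t=r-\sigma_\eta\Omega^{-1}\big[(U+QN)Jr-(V+QM)y\big].$$

The right side is strictly causal in $r$, so this loop has the form (5). Its filters are stable, and $M$ times its return difference is the unit $\sigma_\eta J/\Omega$. Hence it is internally stable.

In this loop $p=Qd+\Omega\eta/\sigma_\eta$. By (11), $\sigma_z^2=D_{\inf}(h)+\|T\|^2+\|T_{2o}\Omega\|^2\le D$. By (7), the spectral density of $v$ is at most $|J|^2$, so $\sigma_t^2+\sigma_\eta^2=\sigma_r^2\le1$. Therefore

$$\log(1+\varphi'(D))\le-\log\sigma_\eta^2=\oint\log|J/\Omega|^2.$$

As $\tau'\to0$, $|J/\Omega|^2$ converges uniformly to $\tau+|M|^2+|b-MT|^2/S$.

(b) In a feasible loop (5) in steady state, $r$, $v$ and $p$ are causal functions of $(\xi,\eta)$. Condition on $(\xi,\eta)$ before time 0. The outputs $r(0),\dots,r(m-1)$ carry at most $\frac m2\log(1+\sigma_t^2/\sigma_\eta^2)$ bits about $\xi(0),\dots,\xi(m-1)$. By (10)–(12), they determine a standard normal combination of these variables with mean square error at most $\alpha_m$. This requires $\frac12\log(1/\alpha_m)$ bits. ∎

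**Lemma 4.2.** Consider a scheme (3) with $\sigma_z^2\le D$ and finite rate $\mathcal R$. Let $\alpha_m<1$ and $\iota>0$. There exist $\Xi\sim\mathcal N(0,I_m)$, a variable $W'$ independent of $\Xi$, a discrete variable $q$, a unit-variance linear combination $X$ of the entries of $\Xi$, and a variable $c$, such that:

(i) $c$ is a function of $(\Xi,W')$ and also of $(q,W')$, and $\mathbb E(X-c)^2\le\alpha_m+\iota$;

(ii) $\det\mathbb E\operatorname{Cov}(\Xi\,|\,q,W')\le(1+\varphi'(D))^{-m}+\iota$;

(iii) $I(\Xi;q\,|\,W')\le m\mathcal R+\iota$;

(iv) if $m=1$, then $c$ is a function of $W'$ and a binary word of expected length at most $\mathcal R+\iota$. This word is a function of $(X,W')$, with prefix-free range given $W'$.

*Proof.* Let $y_\circ$ be the sensor output when $u\equiv0$, and let $\hat\xi$ be its normalized innovations. Appendix A shows that $\hat\xi$ is i.i.d. $\mathcal N(0,1)$ and that, in mean square,

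$$\hat\xi(k)-\xi(k)\to0,\qquad\mathbb E[a(k)\,|\,y_\circ^k]-\mathbb E[a(k)\,|\,\xi(j),\,j\le k]\to0\tag{14}$$

for every two-sided square-summable filtering $a$ of $w$. By induction, $y_q(k)$, $v(k)$ and $p(k)$ are functions of $(\hat\xi^k,W)$.

*Step 1: a stationary limit.* Center all real signals. Let $K$ be uniform on $0,\dots,n-1$ and independent of everything else. Second moments are bounded, so along a subsequence of $n$ all covariances of $(w,p)(K+j)$, $j\in\mathbb Z$, converge. The limits define a wide-sense stationary solution of (7).

By (14), in this solution $p(0)$ is uncorrelated with every linear functional of $w$ that is orthogonal to $\xi(j)$, $j\le0$. Hence $p=P\xi+\nu_0$ as in Section III, and (11) and (12) apply. In particular $\varepsilon=T\xi+\nu$, with $T\in\mathcal H_2$ and $\nu$ uncorrelated with $\xi$. If $S$ is the density of the absolutely continuous part of the spectrum of $\nu$, then $\|T\|^2+\oint S\le\delta$.

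*Step 2: a prediction error.* Let $\mathcal V$ be the closed span of all $v(j)$. Let $\xi'$ and $\varepsilon'$ be the residuals of $\xi$ and $\varepsilon$ after projection on $\mathcal V$. Since $T_{2o}v=(MT-b)\xi+M\nu$, the spectral density of $\xi'$ satisfies

$$S_{\xi'}\le\frac{|M|^2}{|M|^2+|b-MT|^2/S}.$$

Also $M\varepsilon'=b\xi'$. Factor $M=M_iM_o$ into inner and outer parts. As $M_i$ and $b$ are coprime, there are $c_1,c_2\in\mathcal{RH}_\infty$ with $c_1M_i+c_2b=1$. Then $\zeta=c_1\xi'+c_2M_o\varepsilon'$ satisfies $M_i\zeta=\xi'$. Thus $\zeta$ has spectral density $S_{\xi'}$, and its samples before time 0 lie in $\overline{\mathcal P+\mathcal V}$.

Let $\sigma$ be the distance from $\xi(0)$ to $\overline{\mathcal P+\mathcal V}$. Since $M(\infty)=1$, we have $\log M_i(\infty)^2=-\oint\log|M|^2$. The Szegő–Kolmogorov formula and Lemma 4.1(a) give

$$\log\sigma^2\le\log M_i(\infty)^2+\oint\log S_{\xi'}\le-\log(1+\varphi'(D)).$$

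Because $Mp=v-VT_{3o}\xi$, each $p(j)$ lies in the closed span of $\mathcal P$, $\mathcal V$ and $\xi(0),\dots,\xi(j)$. By stationarity and Gram–Schmidt, the residual of $(\xi(0),\dots,\xi(m-1))$ after projection on $\overline{\mathcal P+\mathcal V}$ therefore has covariance determinant $\sigma^{2m}$.

*Step 3: return to the scheme.* Approximate this projection, and the element in (12), by finite linear combinations that use $v(j)$ only for $j\le n_0$, where $n_0\ge m$. For (12), only $j<m$ is used. Put

$$\Xi=(\hat\xi(K),\dots,\hat\xi(K+m-1)),\qquad W'=(K,\hat\xi^{K-1},W),\qquad q=y_q^{n+n_0}.$$

Let $X$ be $\sum_{j<m}F_j\hat\xi(K+m-1-j)$, normalized to unit variance. Evaluate the finite combinations on the actual signals around time $K$, with $\hat\xi$ in place of $\xi$. For large $n$ in the subsequence, this gives (i) and (ii). It also gives (iv), with the word $y_q(K)$. Finally, the chain rule and the prefix condition give

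$$I(\Xi;q|W')=\frac1n\sum_{k<n}\sum_{i<m}I\big(\hat\xi(k+i);q\,|\,\hat\xi^{k+i-1},W\big)\le\frac mnH(q|W)\le\frac mn\sum_{k\le n+n_0}R(k),$$

which proves (iii). ∎

Properties (ii) and (iii) alone yield (1). Equality would require Gaussian posteriors, whereas (i) confines each posterior to one cell of a partition. The next lemma quantifies this conflict.

**Lemma 4.3.** Let $X\sim\mathcal N(0,1)$ be independent of $W$, let $q$ be discrete, and put $s^2=\mathrm{mmse}(X|q,W)$. Suppose that $c=c(X,W)$ is also a function of $(q,W)$ and that $\mathbb E(X-c)^2\le\alpha<1$. Then

$$I(X;q|W)\ge f_\alpha(s^2),\qquad f_\alpha(t)=\frac12\log\frac1t+\frac{(1-\alpha)^4\,t}{700\,\alpha}.$$

*Proof.* Note that $0<s^2\le\alpha$. Let $X'$ be an independent standard normal variable, and put

$$X_\tau=X\cos\tau+X'\sin\tau,\qquad\omega(\tau)=\Pr[c(X,W)\ne c(X_\tau,W)].$$

Rotation invariance and the union bound give $\omega(\tau)\le n\,\omega(\tau/n)$ for every positive integer $n$, as in [13].

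*Lower bound on $\omega$.* Choose $\tau_0\in(0,\pi/2)$ with $1-\cos\tau_0=5\alpha/(1+4\alpha)$. Then $\tau_0\le2\tan(\tau_0/2)\le\sqrt{10\alpha}$.

Since $\cos\tau_0\ge0$, the variables $X$ and $X_{\tau_0}$ can be represented as conditionally i.i.d. The errors $X-c(X,W)$ and $X_{\tau_0}-c(X_{\tau_0},W)$ therefore have nonnegative inner product, and their difference has second moment at most $2\alpha$. This difference equals $X-X_{\tau_0}$ on the event $\mathcal A$ that the two values of $c$ agree.

So the standard normal variable $X''=(X-X_{\tau_0})/\sqrt{2-2\cos\tau_0}$ satisfies $\mathbb E[X''^2;\mathcal A]\le(1+4\alpha)/5$. By Cauchy–Schwarz,

$$\tfrac45(1-\alpha)\le\mathbb E[X''^2;\mathcal A^c]\le\sqrt{3\,\omega(\tau_0)},\qquad\text{so}\qquad\omega(\tau_0)\ge\tfrac{16}{75}(1-\alpha)^2.\tag{15}$$

*Upper bound on $\omega$.* Let $Y_j=\mathbb E[X|q=j,W]$. Define two nonnegative unit vectors in the $L_2$ space of the variables $(x,x',j,W)$ by

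$$\psi^2=\gamma(x)\gamma(x')\Pr[q=j|X=x,W],\qquad\tilde\psi^2=\frac1s\gamma\Big(\frac{x-Y_j}s\Big)\gamma(x')\Pr[q=j|W].$$

The relative entropy of $\psi^2$ with respect to $\tilde\psi^2$ is $\Gamma=(\ln2)\,I(X;q|W)+\ln s$ nats. Hence $\|\psi-\tilde\psi\|\le\sqrt\Gamma$.

Let $\mathsf U_\tau$ be the unitary operator that rotates $(x,x')$ by $\tau$. When $c(X,W)\ne c(X_\tau,W)$, the two conditional laws of $q$ have disjoint supports almost surely. Thus $\langle\psi,\mathsf U_\tau\psi\rangle\le1-\omega(\tau)$.

The generator of $\mathsf U_\tau$ maps $\tilde\psi$ to $\frac12x'\big(x-(x-Y_j)/s^2\big)\tilde\psi$. Since $\mathbb EY_q^2=1-s^2$, this function has squared norm

$$\tfrac14\big[1-s^2+(s-1/s)^2\big]\le1/(4s^2).$$

So $\|\tilde\psi-\mathsf U_\tau\tilde\psi\|\le\tau/(2s)$, and the triangle inequality gives

$$\sqrt{2\omega(\tau)}\le\|\psi-\mathsf U_\tau\psi\|\le2\sqrt\Gamma+\tau/(2s).\tag{16}$$

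Suppose now that $\Gamma\le\Gamma_0=(1-\alpha)^4s^2/(1000\alpha)$, and take $n=\lceil\tau_0/(4s\sqrt{\Gamma_0})\rceil$. By (16), $\omega(\tau_0/n)\le8\Gamma_0$. Therefore

$$\omega(\tau_0)\le8\Gamma_0+2\tau_0\sqrt{\Gamma_0}/s\le0.208\,(1-\alpha)^2,$$

which contradicts (15). Hence $\Gamma>\Gamma_0$. The claim follows because $1000\ln2<700$. ∎

**Theorem 4.1.** Under Assumptions 3.1 and 3.2, for every $m$ with $D_{\inf}(h)<D<D_{\inf}(h+m)$,

$$\mathcal R(D)\ge\frac12\log(1+\varphi'(D))+\frac{(1-\alpha_m)^4}{700\,m\,\alpha_m\,(1+\varphi'(D))^m}.\tag{17}$$

Such an $m$ exists whenever $\varphi'(D)>0$.

*Proof.* Apply Lemma 4.2 with $\alpha=\alpha_m+\iota<1$. Put $\varsigma=(1+\varphi'(D))^{-m}+\iota$, so that $\varsigma\le\alpha$ by Lemma 4.1(b).

Write $\Xi=(X^\perp,X)$ in an orthonormal basis. Let $a=\det\mathbb E\operatorname{Cov}(X^\perp|q,W')\in(0,1]$, with $a=1$ if $m=1$. The Gaussian maximum-entropy bound gives $I(X^\perp;q|W')\ge\frac12\log(1/a)$. By the Schur complement formula and (ii), $s^2=\mathrm{mmse}(X|q,W',X^\perp)$ satisfies $as^2\le\varsigma$.

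Apply Lemma 4.3 with side information $(W',X^\perp)$. Since $f_\alpha$ decreases on $(0,\alpha]$,

$$m\mathcal R+\iota\ge\tfrac12\log(1/a)+f_\alpha(s^2)\ge f_\alpha(as^2)\ge f_\alpha(\varsigma).$$

Letting $\iota\to0$ proves (17).

If no such $m$ exists, then $F\in\mathcal H_2$ and $\|F\|^2\le\delta$ by (10). Then $M$ has no zeros in $|z|>1$, so $\oint\log|M|^2=0$. Lemma 4.1(a) with $T=F$ and $S=0$ gives $\varphi'(D)=0$. ∎

**Remark 4.1.** Taking $T=0$ and $S=\delta$ in (13), Jensen's inequality gives

$$1+\varphi'(D)\le\|M\|^2+\|b\|^2/\delta.\tag{18}$$

So if $F_0\ne0$, the added term in (17) with $m=1$ stays bounded away from zero as $D\downarrow D_{\inf}(h)$.

The constant in (17) is small and has not been optimized. We now derive a bound with sharp constants at high resolution. For $\theta\in\mathbb R$ and $X\sim\mathcal N(0,1)$, let

$$\lambda_\theta(x)=\theta+\frac{x^2}{2\ln2},\qquad\kappa(\theta)=\mathbb E\,2^{\frac23\{\lambda_\theta(X)\}}.$$

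Define $\Psi$ parametrically by

$$\alpha=\frac\pi6\,4^{-\theta}\kappa(\theta)^3,\qquad\Psi(\alpha)=\frac32\log\kappa(\theta)-\mathbb E\big[\{\lambda_\theta(X)\}\big].\tag{19}$$

Put also $\ell_\theta=\lfloor\lambda_\theta\rfloor$. Since $1/\gamma=\sqrt{2\pi}\,2^{\lambda_\theta-\theta}$, the values of $\theta$ and $\alpha$ related by (19) satisfy

$$Z(\theta):=\mathbb E\Big(\frac{2^{-\ell_\theta(X)}}{\gamma(X)}\Big)^{2/3}=(12\alpha)^{1/3},\qquad L(\theta):=\mathbb E\,\ell_\theta(X)=\frac12\log\frac{\pi e}{6\alpha}+\Psi(\alpha).\tag{20}$$

Let $\beta=2^{2/3}-1$ and $\mu_\theta=(2\pi4^{-\theta})^{-1/3}/\beta$. For integers $\ell$, consider

$$\ell+\mu_\theta\Big(\frac{2^{-\ell}}{\gamma(x)}\Big)^{2/3}=\ell+\frac1\beta\,2^{\frac23(\lambda_\theta(x)-\ell)}.\tag{21}$$

Passing from $\ell-1$ to $\ell$ changes (21) by $1-2^{\frac23(\lambda_\theta(x)-\ell)}$, so $\ell=\ell_\theta(x)$ minimizes it. The minimum is $g(\lambda_\theta(x))$, where $g(t)=\lfloor t\rfloor+2^{2\{t\}/3}/\beta$. The function $g$ is continuous, with slope at most $1.25$.

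**Lemma 4.4.** Equation (19) defines $\Psi$ on $(0,\infty)$. This function is Lipschitz in $\ln\alpha$, is not constant, and satisfies $\Psi(\alpha/4)=\Psi(\alpha)$ and $0<\Psi\le(\ln2)/12$.

*Proof.* The function $Z$ is continuous and strictly decreasing, and $\kappa$ has period 1. So $\theta\mapsto\alpha$ is a bijection onto $(0,\infty)$, and $\Psi(\alpha/4)=\Psi(\alpha)$. Jensen's inequality gives $\Psi>0$. Hoeffding's lemma for a variable in $[0,1]$ gives $\Psi\le\frac{3}{2\ln2}\cdot\frac18(\frac23\ln2)^2=(\ln 2)/12$.

By (21), $L(\theta')+\mu_\theta Z(\theta')\ge L(\theta)+\mu_\theta Z(\theta)$ for all $\theta,\theta'$. As $\mu_\theta$ is continuous, $dL/dZ=-\mu_\theta$. Hence $dL/d\ln\alpha=-\kappa(\theta)/(3\beta)$, which is bounded.

If $\Psi$ were constant, $\kappa$ would thus be constant. But the first Fourier coefficient of $\kappa$ is the product of $\int_0^12^{2t/3}e^{-2\pi it}dt$ and $\mathbb E\,e^{i\pi X^2/\ln2}$, and neither factor vanishes. ∎

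**Theorem 4.2.** Under Assumptions 3.1 and 3.2, if $D_{\inf}(h)<D<D_{\inf}(h+1)$ and $\alpha=\alpha_1$, then

$$\mathcal R(D)\ge\frac12\log\frac{\pi e}{6\alpha}+\max\Big(-\frac{\alpha}{2\ln2},\ \Psi(\alpha)-2\sqrt\alpha\Big).\tag{22}$$

*Proof.* By Lemma 4.2(iv) and continuity in $\alpha$, it suffices to bound the expected length of a single word. This word is a function of $(X,W')$, has prefix-free range given $W'$, and determines $X$ with mean square error at most $\alpha$. Let $\ell$ be its length, and let $c$ now be the conditional mean of $X$ given the word and $W'$.

Fix $W'$. The words partition the line into Borel cells with probabilities $P_j$, conditional means $c_j$, conditional variances $s_j^2$ and word lengths $\ell_j$. Appendix B shows that

$$P_j\le\sqrt{12}\,s_j\,\gamma(c_j).\tag{23}$$

By (23) and the inequalities of Hölder and Kraft,

$$\sum_jP_j\Big(\frac{2^{-\ell_j}}{\gamma(c_j)}\Big)^{2/3}\le\sum_j(12P_js_j^2)^{1/3}(2^{-\ell_j})^{2/3}\le\Big(12\sum_jP_js_j^2\Big)^{1/3}.$$

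Averaging over $W'$ and using concavity, we obtain

$$\mathbb E\big(2^{-\ell}/\gamma(c)\big)^{2/3}\le(12\alpha)^{1/3}.\tag{24}$$

Jensen's inequality now gives $\mathbb E\ell\ge\mathbb E\log(1/\gamma(c))-\frac12\log(12\alpha)$. Since $\mathbb Ec^2\ge1-\alpha$, this is the first bound in (22).

For the second, take $\theta$ from (19). By (24), (21) and the slope bound on $g$,

$$\mathbb E\ell+\mu_\theta Z(\theta)\ge\mathbb E\,g(\lambda_\theta(c))\ge L(\theta)+\mu_\theta Z(\theta)-\frac{1.25}{2\ln2}\,\mathbb E|X^2-c^2|.$$

Cauchy–Schwarz gives $\mathbb E|X^2-c^2|\le2\sqrt\alpha$. Hence $\mathbb E\ell\ge L(\theta)-2\sqrt\alpha$, and (20) completes the proof. ∎

To attain (22), we use the following quantizer. It is constructed in Appendix C.

**Lemma 4.5.** There is a constant $C$ such that, for all small $\alpha_0>0$, there exist a scalar quantizer $\mathcal Q$ with $|x-\mathcal Q(x)|\le C\sqrt{\alpha_0}$ and a prefix-free code for its cells, whose word length grows at most quadratically in $x$. For each fixed $C_1$, uniformly over $|a|\le C_1\sqrt{\alpha_0}$, an input $\mathcal N(a,1)$ gives mean square error $\alpha_0(1+O(\sqrt{\alpha_0}))$ and expected length at most $\frac12\log\frac{\pi e}{6\alpha_0}+\Psi(\alpha_0)+O(\sqrt{\alpha_0})$.

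**Theorem 4.3.** In addition to Assumptions 3.1 and 3.2, suppose that $T_2$ and $T_3$ do not vanish on the unit circle and that $F$ has no zeros in $1\le|z|\le\infty$. Then, as $D\downarrow D_{\inf}(h)$, with $\alpha=\alpha_1=\delta/F_0^2$,

$$\begin{aligned}\mathcal R(D)&=\frac12\log\frac{\pi e}{6\alpha}+\Psi(\alpha)+O(\sqrt\alpha)\\&=\frac12\log(1+\varphi'(D))+\frac12\log\frac{\pi e}6+\Psi(\alpha)+O(\sqrt\alpha).\end{aligned}\tag{25}$$

A time-invariant scheme with a fixed codebook and no side information attains this rate up to $O(\sqrt\alpha)$.

*Proof.* The hypotheses give $T_{2o},T_{3o}\in\mathcal U_\infty$. So $b$ does not vanish at any zero of $M$ in $|z|\ge1$, and hence $b\in\mathcal U_\infty$. In particular, $1-F_0/F$ is stable and strictly proper.

Set $u(k)=0$ for $k<h$, and use the scheme

$$\tilde\xi=T_{3o}^{-1}d,\qquad t=\tilde\xi+(1-F_0/F)\,n_q,\qquad n_q=t-\mathcal Q(t),\qquad v=-T_{2o}^{-1}\,b\,\mathcal Q(t).\tag{26}$$

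The encoder sends the word of $\mathcal Q(t(k))$. It computes $d$ by running a copy of the decoder.

Substituting $\mathcal Q(t)=\tilde\xi-(F_0/F)n_q$ into $Mp=v-Vd$ and cancelling $M$ gives

$$\Lambda\tilde\xi+T_{2o}p=F_0\,n_q.\tag{27}$$

Since $n_q$ is bounded, $p$ has bounded second moments. By (7), Assumption 3.2 holds.

The process $\tilde\xi=T_{3o}^{-1}My_\circ$ is Gaussian and causally equivalent to $y_\circ$. By (7) and (14), $\tilde\xi(k)-\hat\xi(k)\to0$ in mean square. Given $y_\circ^{k-1}$, the variable $t(k)$ is therefore normal with variance tending to 1. Its mean is the feedback term in (26), which is at most $C_1\sqrt{\alpha_0}$ in magnitude, plus a Gaussian term tending to zero. So the estimates of Lemma 4.5 bound $\limsup R(k)$ and $\limsup\mathbb E\,n_q(k)^2$.

Apply (11) and (27) to the stationary limits in Step 1 of Lemma 4.2. This gives

$$\sigma_z^2\le D_{\inf}(h)+F_0^2\,\alpha_0\big(1+O(\sqrt{\alpha_0})\big).$$

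With $\alpha_0=\alpha(1-C_2\sqrt\alpha)$ and $C_2$ large enough, $\sigma_z^2\le D$. By Lemma 4.4, the rate is at most the first expression in (25). Theorem 4.2 gives the reverse inequality.

Finally, apply Lemma 4.1(b), and Lemma 4.1(a) with $T=0$ and $S=\delta$. Since $\oint\log|b|^2=\log F_0^2$, Jensen's inequality gives

$$1/\alpha\le1+\varphi'(D)\le1/\alpha+\|F_0/F\|^2.$$

This proves the second line of (25). ∎

**Corollary 4.1.** Under the hypotheses of Theorem 4.3, the gap $\mathcal R(D)-\frac12\log(1+\varphi'(D))$ has no limit as $D\downarrow D_{\inf}(h)$. Its limit points form an interval inside $(0.254,\,0.313)$. This interval is the same for all plants and delays satisfying those hypotheses.

*Proof.* By (25) and Lemma 4.4, the limit points are the values of $\frac12\log(\pi e/6)+\Psi$. ∎

## V. NUMERICAL EXAMPLE

We return to the plant simulated in [3]:

$$z=y=G\,(w+u),\qquad G=\frac{0.165}{(z-2)(z-a)},\qquad a=0.5789.$$

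Its expansion is $G=0.165\sum_{j\ge0}g_jz^{-j-2}$, with $g_j=(2^{j+1}-a^{j+1})/(2-a)$. Take $M=1-2z^{-1}$. Then $T_{2i}=z^{-h-2}$, $T_{3i}=z^{-2}$, and both outer factors are units. By (8), $F$ is $z^{h+4}G$ with the positive powers of $z$ removed:

$$F=\frac{0.165\,g_{h+2}\,(1-\zeta_hz^{-1})}{(1-2z^{-1})(1-az^{-1})},\qquad\zeta_h=a-\frac{a^{h+3}}{g_{h+2}}\in(0.543,\,a).$$

Theorem 4.3 therefore applies for every delay, with $\alpha=(D-D_{\inf}(h))/(0.165\,g_{h+2})^2$. Since $\sum_jF_j^2=\infty$, Theorem 4.1 applies at every $D>D_{\inf}(h)$.

By (18), $1+\varphi'(D)\le5+1.002/\alpha$. Together with (22), this gives the following values in bits per sample, valid for every $h$.

| $\alpha$ | Bound (1) is at most | $\mathcal R(D)$ is at least |
|---|---|---|
| 0.02 | 2.90 | 3.06 |
| 0.01 | 3.36 | 3.56 |
| 0.001 | 4.99 | 5.23 |

Near the best performance, no coding scheme can therefore remove more than a small part of the gap of about 0.3 bits reported in [3].

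## VI. CONCLUSIONS

For Gaussian SISO loops with prefix-free coding and constant delay, the minimal average data rate strictly exceeds the directed information bound whenever that bound is positive. When the source filter is minimum phase and $T_2$, $T_3$ have no zeros on the unit circle, we have determined the minimal rate up to a term that vanishes at the best performance. Its excess over the earlier bound is the space-filling loss plus a periodic penalty for integer word lengths. We have not determined the exact rate at a fixed $D$, nor its asymptotic form for other source filters.

## APPENDIX

### A. Proof of (14)

Let $A_o$, of size $n_o$, be the state matrix of the part of the plant that is observable from $y$. Put $\chi=\det(I-z^{-1}A_o)$. For $k\ge n_o$, $(\chi y_\circ)(k)$ equals the stationary moving average $\rho(k)=(\chi G_{21}w)(k)$. Stabilizability and detectability give $\chi/M\in\mathcal U_\infty$. So $\rho=(\chi/M)T_{3o}\xi$ is an outer filtering of $\xi$, and the two processes have the same past.

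Knowing $y_\circ^k$ is equivalent to knowing $Y=y_\circ^{n_o-1}$ and $\rho(n_o),\dots,\rho(k)$. By observability, $\operatorname{Cov}(Y|w)$ is nonsingular. Hence the residual $\tilde Y_k$ of $Y$, after projection on $\rho(n_o),\dots,\rho(k)$, has covariance bounded below uniformly in $k$. In particular $y_\circ^k$ has nonsingular covariance, so $\hat\xi$ is well defined and i.i.d. standard normal.

Let $a'(k)$ be the projection of $a(k)$ on $\rho(n_o),\dots,\rho(k)$. By stationarity, $a'(k)-\mathbb E[a(k)|\xi(j),j\le k]\to0$. The difference $\mathbb E[a(k)|y_\circ^k]-a'(k)$ is the projection of $a(k)-a'(k)$ on $\tilde Y_k$. Its norm is at most a constant times $|\operatorname{Cov}(a(k)-a'(k),Y)|$.

This covariance tends to zero. Indeed, $a(k)-a'(k)$ approaches a stationary square-summable filtering of $w$, while $Y$ involves only finitely many samples of $w$. This proves the second part of (14). The first part follows by taking $a(k)=\rho(k+1)$. ∎

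### B. Proof of (23)

We first show that, for all real $a$,

$$\Phi(a):=\int(1+2ay-y^2)_+\,e^{-3ay}\,dy\le\tfrac43.\tag{28}$$

By symmetry, let $a>0$. Put $t=3a\sqrt{1+a^2}$ and $K(t)=\int_{-1}^1(1-x^2)e^{tx}dx$. The substitution $y=a-x\sqrt{1+a^2}$ gives $\Phi(a)=(1+a^2)^{3/2}e^{-3a^2}K(t)$. With $r=K'(t)/K(t)\in[0,1)$ and $r_0=a/\sqrt{1+a^2}$, differentiation yields

$$(\ln\Phi)'(a)=\frac{3(1+2a^2)}{\sqrt{1+a^2}}\,(r-r_0).$$

Integration by parts gives $4K'=t(K-K'')$, and Cauchy–Schwarz gives $K''/K\ge r^2$. Hence

$$\frac r{1-r^2}\le\frac t4\le\frac t3=\frac{r_0}{1-r_0^2}.$$

So $r\le r_0$, and $\Phi(a)\le\Phi(0)=4/3$.

Now take a cell with probability $P>0$, mean $c$ and variance $s^2$. Put $y=(x-c)/(\sqrt3s)$ and $a=cs/\sqrt3$. The conditional mean of $1+2ay-y^2$ on the cell is $2/3$. Also $\gamma(x)\le\gamma(c)e^{-c(x-c)}=\gamma(c)e^{-3ay}$. Therefore $\frac23P\le\sqrt3\,s\,\gamma(c)\,\Phi(a)$, and (28) gives (23). ∎

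### C. Proof of Lemma 4.5

Let $\theta$ correspond to $\alpha_0$ in (19), and put $\epsilon=\sqrt{\alpha_0}$. Define

$$\Delta(x)=Z(\theta)\big(2^{-\ell_\theta(x)}/\gamma(x)\big)^{1/3}=Z(\theta)\,(2\pi4^{-\theta})^{1/6}\,2^{\{\lambda_\theta(x)\}/3}.$$

The ratio $\Delta/\epsilon$ lies between two positive absolute constants. By (20),

$$\int\frac{2^{-\ell_\theta(x)}}{\Delta(x)}\,dx=1,\qquad\mathbb E\,\Delta(X)^2=12\alpha_0.$$

Partition the line into consecutive intervals on each of which $\int dx/\Delta=1$. Let $\mathcal Q$ map each interval to its midpoint. The width of a cell lies between the infimum and the supremum of $\Delta$ on it, so $|x-\mathcal Q(x)|=O(\epsilon)$.

Give each cell a word whose length is the maximum of $\ell_\theta$ on it. The Kraft sum is at most $\int2^{-\ell_\theta}/\Delta=1$, so a prefix-free code with these lengths exists.

A shift of size $O(\epsilon)$ changes $\gamma(x)$ by at most $O(\epsilon)e^{-x^2/4}$. Also $|\ell_\theta(x)-\theta|\le1+x^2$. Hence, for each fixed $C'$,

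$$\mathbb E\,\ell_\theta\big((|X|\pm C'\epsilon)_+\big)=L(\theta)+O(\epsilon).\tag{29}$$

The word for the input $X+a$ has length at most $\ell_\theta(|X|+C'\epsilon)$ for a suitable $C'$. With (20), this proves the claim about the expected length.

The squared error is $O(\epsilon^2)$ everywhere. Replacing the density of $X+a$ by the cell averages of $\gamma$ therefore changes the mean square error by $O(\epsilon^3)$. After this replacement, the error is one twelfth of the mean squared width of the cell containing $X$.

On a cell where $\ell_\theta$ is constant, $\Delta'(x)=x\Delta(x)/3$, so the squared width is $\Delta(x)^2+O(\epsilon^3(1+|x|))$. The other cells have total probability $O(\epsilon)$, by (29) and because $\ell_\theta$ is integer valued and nondecreasing in $|x|$. The mean square error is thus $\alpha_0+O(\epsilon^3)$. ∎

### D. The scheme (26) meets the requirements of [3]

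The codebook is fixed, and the decoder is invertible because $b(\infty)\ne0$. The SAWSS property requires that means and covariances converge, and that the covariance matrices be asymptotically equivalent to their stationary counterparts. For the latter it suffices that covariances also decay exponentially in the lag, uniformly in time. Below, $\varrho\in(0,1)$ depends only on the plant and the delay.

We have $\tilde\xi(k)-\xi(k)=O(\varrho^k)$ in mean square, and $\operatorname{Cov}(\xi(k),Y)=O(\varrho^k)$. Since $\xi(k)$ is orthogonal to the past of $\rho$, the argument of Appendix A gives $\mathbb E[\xi(k)|y_\circ^{k-1}]=O(\varrho^k)$. So the law of $\tilde\xi(k)$ given the past is within $O(\varrho^k)$ of $\mathcal N(0,1)$ in expected total variation.

Start a second copy $t'$ of the recursion for $t$ at time $k_0$, from rest, driven by white standard Gaussian noise. Couple $t(k)$ and $t'(k)$ maximally at each step. Let $\pi_k=\Pr[t(k)\ne t'(k)]$, with $\pi_k=1$ for $k<k_0$. Then

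$$\pi_k\le C\sqrt{\alpha_0}\sum_{j\ge1}\varrho^j\pi_{k-j}+C\varrho^k.$$

For small $\alpha_0$, induction gives $\pi_k=O(\varrho^{(k-k_0)/2})$.

The process $t'(k_0+\cdot)$ is independent of $y_\circ^{k_0-1}$, and its law does not depend on $k_0$. Hence the finite-dimensional laws of $t(k+\cdot)$ converge. All moments of $t$ are bounded, so $R(k)$ and the first two moments of $(\hat\xi,n_q)$ converge. By the same independence, the covariances of $(\hat\xi,n_q)$ decay exponentially in the lag, uniformly in time.

The same holds for $(w,n_q)$, because

$$\operatorname{Cov}(w(j),n_q(k))=\sum_{i=j}^k\mathbb E[w(j)\hat\xi(i)]\,\operatorname{Cov}(\hat\xi(i),n_q(k))$$

and $\hat\xi(i)-\xi(i)=O(\varrho^i)$. By (7) and (27), every loop signal is a stable filtering of $(w,n_q)$ up to an exponentially decaying term. The loop is therefore SAWSS, and the upper limits in (4) are limits. ∎

## REFERENCES

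[1] G. N. Nair and R. J. Evans, "Stabilizability of stochastic linear systems with finite feedback data rates," *SIAM J. Control Optim.*, vol. 43, no. 2, 2004.

[2] E. I. Silva, M. S. Derpich, J. Østergaard and M. A. Encina, "A characterization of the minimal average data rate that guarantees a given closed-loop performance level," *IEEE Trans. Autom. Control*, vol. 61, no. 8, 2016.

[3] M. Barforooshan, J. Østergaard and M. S. Derpich, "Interplay between transmission delay, average data rate, and performance in output feedback control over digital communication channels," arXiv:1702.06445, 2017.

[4] M. Barforooshan, M. S. Derpich, P. A. Stavrou and J. Østergaard, "The effect of time delay on the average data rate and performance in networked control systems," arXiv:1809.01071, 2018.

[5] T. Tanaka, K. H. Johansson, T. Oechtering, H. Sandberg and M. Skoglund, "Rate of prefix-free codes in LQG control systems," arXiv:1604.01227, 2016.

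[6] V. Kostina and B. Hassibi, "Rate-cost tradeoffs in control," arXiv:1612.02126, 2016.

[7] T. C. Cuvelier, T. Tanaka and R. W. Heath Jr., "A lower-bound for variable-length source coding in linear-quadratic-Gaussian control with shared randomness," arXiv:2203.12467, 2022.

[8] E. U. Atay, V. Chandrasekaran and V. Kostina, "Rate-cost tradeoffs in nonlinear control," arXiv:2604.20369, 2026.

[9] D. L. Neuhoff and R. K. Gilbert, "Causal source codes," *IEEE Trans. Inf. Theory*, vol. 28, no. 5, 1982.

[10] H. Gish and J. N. Pierce, "Asymptotically efficient quantizing," *IEEE Trans. Inf. Theory*, vol. 14, no. 5, 1968.

[11] T. Koch and G. Vazquez-Vilar, "A rigorous approach to high-resolution entropy-constrained vector quantization," *IEEE Trans. Inf. Theory*, vol. 64, no. 4, 2018.

[12] T. Linder and R. Zamir, "Causal coding of stationary sources and individual sequences with high resolution," *IEEE Trans. Inf. Theory*, vol. 52, no. 2, 2006.

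[13] G. Kindler and R. O'Donnell, "Gaussian noise sensitivity and Fourier tails," *Proc. IEEE Conf. Computational Complexity*, 2012.

[14] M. Fradelizi, "Hyperplane sections of convex bodies in isotropic position," *Beiträge Algebra Geom.*, vol. 40, 1999.

[15] W. R. Bennett, "Spectra of quantized signals," *Bell Syst. Tech. J.*, vol. 27, 1948.

[16] M. S. Derpich and J. Østergaard, "Improved upper bounds to the causal quadratic rate-distortion function for Gaussian stationary sources," *IEEE Trans. Inf. Theory*, vol. 58, no. 5, 2012.

[17] W. Szpankowski, "Asymptotic average redundancy of Huffman (and other) block codes," *IEEE Trans. Inf. Theory*, vol. 46, no. 7, 2000.

[18] B. A. Francis, *A Course in $H_\infty$ Control Theory*, Springer, 1987.

[19] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed., Wiley, 2006.
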